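# A Second-Moment Proof of the Guarantee for Weighted $k$-Means with Sparse Random Projection

Claude

*Autonomous unpublished manuscript*

Sparse random projection speeds up spectral ensemble clustering, and Liu, Ye, Wei, and Hu stated that it turns a $\gamma$-approximation algorithm for weighted $k$-means into a $(1+(1+\varepsilon)\gamma)$-approximation algorithm. The earlier proofs known to us rest on subspace preservation or on the sparse Johnson–Lindenstrauss theorem. In this paper, we give a short proof that needs neither. It suffices that no pairwise distance shrinks much and that the cost of one fixed clustering does not grow much. Both facts follow from the mean and variance of a single block of the projection. The proof is self-contained, keeps the dimension, sparsity, and success probability of the original theorem, and gives the smaller factor $(1+\varepsilon)\gamma$ with explicit constants.

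## 1. Introduction

Ensemble clustering merges several partitions of a data set into one, often through their coassociation matrix [1]. H. Liu et al. [2] showed that spectral clustering of this matrix can be carried out as weighted $k$-means clustering. The resulting points may have many coordinates, so W. Liu et al. [3] first compress them with the sparse random projection of Kane and Nelson [4]. Their main theorem [3, Theorem 7] bounds the loss of clustering quality. Its proof follows Boutsidis et al. [5] and uses the singular value decomposition (SVD) together with three imported estimates on random matrices.

A simpler route is folklore. The $k$-means objective is a nonnegative combination of squared pairwise distances, so any Johnson–Lindenstrauss (JL) map [6] preserves it; see [5, 7–9]. This argument extends at once to weights, and it gives the simplest earlier proof that we know. For a sparse projection, however, nearly all of its work lies in the JL theorem that it quotes. Kane and Nelson [4] proved that theorem by counting multigraphs to bound high moments. Cohen et al. [10] found two simpler proofs, one through the Hanson–Wright inequality and one through decoupling. Skorski [11] gave a further analysis of sparse projections based on moments of all orders.

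*Our Contribution.* We show that the difficult half of the sparse JL theorem, its exponential upper tail, can be left out. This has three consequences.

(i) The whole theorem reduces to one variance calculation. Squared lengths are nonnegative, so the variance alone gives an exponential lower tail, which we apply to all pairs of points. An upper bound is needed only for the optimal clustering, where Chebyshev's inequality is enough.

(ii) Without quoting any result on random matrices, we obtain the same factor $(1+\varepsilon)\gamma$ as the folklore route, for arbitrary positive weights.

(iii) The proof covers every number of clusters $k$, including values for which the auxiliary lemma of [3] fails.

The ingredients are classical, and we claim only their combination into a proof of this theorem. The pairwise identity is the folklore one above. The variance calculation comes from streaming algorithms [12–14]. The lower tail is a one-sided estimate of Bernstein–Bennett type [15, 16], and Achlioptas [17] used such an estimate for dense projections. Contraction and expansion have also been treated unequally by Indyk and Naor [18] for nearest neighbors and by Charikar and Waingarten [19] for clustering. Closest in spirit is the work of Camaño et al. [20], who use lower bounds and unbiasedness of the same sparse matrices to obtain constant-factor guarantees for regression and low-rank approximation.

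Section 2 describes the data and the projection. Section 3 states the algorithm and proves the theorem. Section 4 compares the proofs, and Section 5 concludes.

## 2. Preliminaries

This section fixes the notation, which follows [3].

*2.1. Spectral Ensemble Clustering.* Suppose that several basic partitions of $n\ge 2$ points are given, with $d'$ clusters in total. The binary matrix $\mathbf B\in\{0,1\}^{n\times d'}$ records which points belong to which clusters. The weight $w_i$ is the $i$th row sum of the coassociation matrix $\mathbf B\mathbf B^T$, and $\mathbf W=\operatorname{diag}(w_1,\dots,w_n)$. The method of [2] clusters the rows of $\widetilde{\mathbf B}=\mathbf W^{-1}\mathbf B$ with these weights. Our analysis uses only that $w_i>0$.

*2.2. Random Projection.* Let $a$ and $v$ be positive integers. For $1\le l\le a$ and $1\le i\le d'$, choose a bucket $h_l(i)\in\{1,\dots,v\}$ and a sign $\sigma_l(i)\in\{-1,1\}$, all uniformly and independently. Let $\mathbf S_l$ be the $v\times d'$ matrix whose $i$th column has the entry $\sigma_l(i)$ in row $h_l(i)$ and zeros elsewhere. This is the block written $\Phi_l\mathbf D_l$ in [3]. The projection $\mathbf R\in\mathbb R^{d'\times av}$ is defined by

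$$
\mathbf R^T=\frac1{\sqrt a}\begin{bmatrix}\mathbf S_1\\ \vdots\\ \mathbf S_a\end{bmatrix}.\tag{1}
$$

## 3. Weighted $k$-Means with Sparse Random Projection

We first recall the algorithm of [3] and then prove its guarantee.

*3.1. Algorithm Formulation.* Algorithm 2 of [3] takes $a=\Theta(\varepsilon^{-1}\log(n/\delta))$ and $v=\Theta(\varepsilon^{-1})$, with unspecified constants. We make them explicit by requiring

$$
a\ge\frac{24}{\varepsilon}\ln\frac n\delta,\qquad v\ge\frac{24}{\varepsilon}.\tag{2}
$$

> **Input:** the matrices $\mathbf B$ and $\mathbf W$, the number of clusters $k$, and parameters $\varepsilon,\delta$.
>
> **Output:** a partition of the $n$ points.
>
> (1) Draw $\mathbf R$ as in Section 2.2, with $a$ and $v$ satisfying (2).
>
> (2) Form $\widetilde{\mathbf B}=\mathbf W^{-1}\mathbf B$.
>
> (3) Form $\widehat{\mathbf B}=\widetilde{\mathbf B}\mathbf R$.
>
> (4) Return the partition found by a weighted $k$-means algorithm on the rows of $\widehat{\mathbf B}$ with weights $w_i$.

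Algorithm 1: The projected ensemble clustering method of [3].

*3.2. Theoretical Analysis.* Two definitions are needed to state the theorem.

*Definition 1 (weighted $k$-means cost).* For a cluster $C$, put $w_C=\sum_{i\in C}w_i$. The indicator matrix $\mathbf X\in\mathbb R^{n\times k}$ of a partition $C_1,\dots,C_k$ has $\mathbf X(i,j)=w_{C_j}^{-1/2}$ for $i\in C_j$ and zeros elsewhere. Its cost on a matrix $\mathbf M$ with $n$ rows is

$$
F(\mathbf M,\mathbf X)=\left\|\mathbf W^{1/2}\left(\mathbf M-\mathbf X\mathbf X^T\mathbf W\mathbf M\right)\right\|_F^2.\tag{3}
$$

*Definition 2 ($\gamma$-approximation algorithm).* Such an algorithm returns, on each input $\mathbf M$ and with probability at least $1-\delta_\gamma$, an indicator matrix of cost at most $\gamma\min_{\mathbf X}F(\mathbf M,\mathbf X)$.

**Theorem 3.** *Let $0<\varepsilon\le1$ and $0<\delta<1/2$, and let $\mathbf X_{\rm opt}$ minimize $F(\widetilde{\mathbf B},\cdot)$. If Step (4) of Algorithm 1 uses a $\gamma$-approximation algorithm, then with probability at least $0.97-\delta_\gamma$ the output $\mathbf X_{\widehat\gamma}$ satisfies*

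$$
F(\widetilde{\mathbf B},\mathbf X_{\widehat\gamma})\le(1+\varepsilon)\,\gamma\,F(\widetilde{\mathbf B},\mathbf X_{\rm opt}).\tag{4}
$$

This contains Theorem 7 of [3], which asserts the factor $1+(1+\varepsilon)\gamma$ for $\varepsilon<1/3$ with the same probability. The next lemma is all that we need to know about $\mathbf R$.

**Lemma 4.** *Fix a vector $\mathbf x\in\mathbb R^{d'}$, a matrix $\mathbf G$ with $d'$ columns, and $\eta>0$. Then*

$$
\Pr\left\{\|\mathbf R^T\mathbf x\|^2<(1-\eta)\|\mathbf x\|^2\right\}\le e^{-a(\eta-2/v)},\tag{5}
$$

$$
\Pr\left\{\|\mathbf G\mathbf R\|_F^2>(1+\eta)\|\mathbf G\|_F^2\right\}\le\frac{2}{av\eta^2}.\tag{6}
$$

*Proof.* We may assume that $\|\mathbf x\|=1$ and $\mathbf G\ne\mathbf 0$. By (1), $\|\mathbf R^T\mathbf x\|^2$ is the average of the $a$ independent nonnegative variables

$$
Y_l=\|\mathbf S_l\mathbf x\|^2=1+2\sum_{i<j}\mathbf 1\{h_l(i)=h_l(j)\}\,\sigma_l(i)\sigma_l(j)\,x_ix_j.
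$$

The products $\sigma_l(i)\sigma_l(j)$ with $i<j$ have mean zero, are orthonormal, and are independent of $h_l$. Two coordinates share a bucket with probability $1/v$. Hence

$$
\mathbb E Y_l=1,\qquad \operatorname{Var}Y_l=\frac4v\sum_{i<j}x_i^2x_j^2\le\frac2v.\tag{7}
$$

We have $e^t\le1+t+t^2$ for all $t\le1$. Since $Y_l\ge0$, we may take $t=1-Y_l$, which gives $\mathbb E e^{1-Y_l}\le1+2/v\le e^{2/v}$. Markov's inequality and independence now prove (5):

$$
\Pr\Big\{\sum_{l=1}^a(1-Y_l)>a\eta\Big\}\le e^{-a\eta}\prod_{l=1}^a\mathbb E e^{1-Y_l}\le e^{-a(\eta-2/v)}.
$$

By (7) and scaling, for each row $\mathbf g$ of $\mathbf G$ the variable $\|\mathbf g\mathbf R\|^2$ has mean $\|\mathbf g\|^2$ and standard deviation at most $\sqrt{2/(av)}\,\|\mathbf g\|^2$. The standard deviation of a sum is at most the sum of the standard deviations. Thus $\|\mathbf G\mathbf R\|_F^2$ has mean $\|\mathbf G\|_F^2$ and standard deviation at most $\sqrt{2/(av)}\,\|\mathbf G\|_F^2$. Chebyshev's inequality gives (6). □

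To prove the theorem, we apply (5) to every pair of points and (6) to the optimal clustering alone.

*Proof of Theorem 3.* Let $\mathbf M$ have rows $\mathbf m_i$. If $i$ lies in the cluster $C$ of $\mathbf X$, then row $i$ of $\mathbf X\mathbf X^T\mathbf W\mathbf M$ is the centroid $\boldsymbol\mu_C=\sum_{j\in C}w_j\mathbf m_j/w_C$. Therefore

$$
F(\mathbf M,\mathbf X)=\sum_C\sum_{i\in C}w_i\|\mathbf m_i-\boldsymbol\mu_C\|^2=\sum_C\sum_{i,j\in C}\frac{w_iw_j}{2w_C}\|\mathbf m_i-\mathbf m_j\|^2.\tag{8}
$$

For the second equality, expand $\|(\mathbf m_i-\boldsymbol\mu_C)-(\mathbf m_j-\boldsymbol\mu_C)\|^2$ and use $\sum_{i\in C}w_i(\mathbf m_i-\boldsymbol\mu_C)=\mathbf 0$.

Put $\eta=\varepsilon/3$. We bound the failure probability of each inequality in the chain

$$
(1-\eta)F(\widetilde{\mathbf B},\mathbf X_{\widehat\gamma})
\le F(\widehat{\mathbf B},\mathbf X_{\widehat\gamma})
\le\gamma F(\widehat{\mathbf B},\mathbf X_{\rm opt})
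\le\gamma(1+\eta)F(\widetilde{\mathbf B},\mathbf X_{\rm opt}).\tag{9}
$$

For the first inequality, (2) gives $a(\eta-2/v)\ge a\varepsilon/4\ge6\ln(n/\delta)$. Apply (5) to the $\binom n2$ differences of rows of $\widetilde{\mathbf B}$. Except with probability at most

$$
\binom n2\Big(\frac\delta n\Big)^6\le\frac{\delta^6}{2n^4}<0.001,
$$

every squared pairwise distance keeps at least a fraction $1-\eta$ of its value. By (8), so does the cost of every partition simultaneously, and in particular that of $\mathbf X_{\widehat\gamma}$.

The second inequality fails with probability at most $\delta_\gamma$, by Definition 2 applied conditionally on $\mathbf R$.

For the third, take $\mathbf G=\mathbf W^{1/2}(\widetilde{\mathbf B}-\mathbf X_{\rm opt}\mathbf X_{\rm opt}^T\mathbf W\widetilde{\mathbf B})$, which does not depend on $\mathbf R$. Then $F(\widetilde{\mathbf B},\mathbf X_{\rm opt})=\|\mathbf G\|_F^2$ and $F(\widehat{\mathbf B},\mathbf X_{\rm opt})=\|\mathbf G\mathbf R\|_F^2$. By (6) and (2), the failure probability is at most

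$$
\frac{18}{av\varepsilon^2}\le\frac1{32\ln(n/\delta)}<\frac1{32\ln4}<0.023.
$$

Hence (9) holds with probability at least $0.97-\delta_\gamma$. Since $(1+\eta)/(1-\eta)=1+2\varepsilon/(3-\varepsilon)\le1+\varepsilon$, inequality (4) follows. □

The special form of $\widetilde{\mathbf B}$ was never used, so the theorem holds for any real data matrix with positive weights.

## 4. Comparison with Earlier Proofs

Table 1 lists what each proof requires of the projection. Nothing in this section is needed for Theorem 3.

Table 1: Three routes to the guarantee.

| Proof | Required of $\mathbf R$ | Underlying tools | Factor |
|---|---|---|---|
| Liu et al. [3] | Preserves a $k$-dimensional subspace, a matrix product, and Frobenius norms | SVD, pseudoinverse estimates, lemmas of [5] | $1+(1+\varepsilon)\gamma$ |
| Folklore with [4] or [10] | Exponential upper and lower tails | Identity (8), with multigraph counting, Hanson–Wright, or decoupling | $(1+\varepsilon)\gamma$ |
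| This paper | Independent blocks satisfying (7) | Identity (8), with Markov and Chebyshev | $(1+\varepsilon)\gamma$ |

*4.1. The Proof through the SVD.* The estimates in [3, Lemma 8] were proved in [5] for dense sign matrices with $\Omega(k/\varepsilon^2)$ columns, whereas $av$ does not depend on $k$. They can fail in the new setting. Let all basic partitions be the same partition of $n=2k$ points into $k$ pairs, so that $\mathbf H=\mathbf W^{1/2}\widetilde{\mathbf B}$ has rank $k$. The error term in part (1) of that lemma must then vanish, and the lemma expresses $\mathbf H$ as $\mathbf H\mathbf R$ times another matrix. This forces $k\le av=O(\varepsilon^{-2}\log(k/\delta))$, which is false for fixed $\varepsilon,\delta$ and large $k$. Theorem 3 shows that the conclusion of [3] nevertheless holds for all $k$.

*4.2. The Proof through the Sparse JL Theorem.* Our argument shares (8) with the folklore proof and replaces the sparse JL theorem by Lemma 4. The facts behind that lemma are too weak to give the JL upper tail. For example, take independent variables $Y_l=1-1/(av)+a\xi_l$, where $\xi_l$ is Bernoulli with mean $1/(a^2v)$. They are nonnegative, with mean $1$ and variance at most $1/v$. Yet their average is at least $2-1/(av)$ with probability at least $1/(a^2v)$, which decays only polynomially in $a$.

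The extra work in the folklore route does yield more: it preserves the cost of every partition from both sides, with failure probability at most $\delta$. Theorem 7 of [3] asserts neither of these strengthenings.

## 5. Conclusion

The guarantee for weighted $k$-means with sparse random projection follows from the variance bound (7) and the pairwise identity (8). Nonnegativity turns the variance bound into a lower bound on the projected cost of all clusterings, and Chebyshev's inequality bounds the projected cost of the optimal one. The same proof applies to any projection of the form (1) whose blocks are independent and have the mean and variance bound in (7) on every unit vector.
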